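\documentclass[twoside]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\J{\mathcal{J}}
\def\K{\mathcal{K}}
\def\dx{\,\mathrm{d}x}
\def\dt{\,\mathrm{d}t}
\def\ds{\,\mathrm{d}s}

\keywords{Degenerate parabolic equations; bilinear optimal control; second-order conditions; global optimality; Li--Yau inequality.}

\begin{document}
\title[Global optimality in the bilinear control of a degenerate equation]{The threshold between local and global optimality in the bilinear control of positive solutions of a degenerate equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

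\begin{abstract}
Kenne, Djomegne and Zongo obtained second-order conditions for local optimality in the bilinear control of a strongly degenerate parabolic equation, with a terminal tracking cost and a Tikhonov term. We show how far these conditions can be made global for a nonnegative initial state, a small control bound $\beta$, and a diffusion coefficient such as $(1-x^2)^\gamma$, $0\le\gamma<2$. If $\gamma<1$, there is only one stationary control, whatever the nonnegative initial state, the target and the Tikhonov parameter. If $\gamma\ge1$ and the control set contains an interval adjacent to the boundary, then for every small $\beta$ there are data with two global solutions, and data with a non-global solution that satisfies the second-order sufficient condition. The critical ratio $\kappa$ between the maximum and the minimum of the initial state satisfies $\log\kappa\asymp\beta^{-2}$ in the Budyko--Sellers case $\gamma=1$, and $\kappa\asymp\beta^{-2/(\gamma-1)}$ for $1<\gamma<2$.
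\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega=(-1,1)$ and $T>0$, let $\omega\subset\Omega$ be open and nonempty, and put $\omega_T=(0,T)\times\omega$. This paper deals with the state equation
\begin{equation}\label{model}
\left\{
\begin{array}{rcll}
y_t-(a(x)y_x)_x&=&v\chi_\omega y&\text{in } Q:=(0,T)\times\Omega,\\
a(x)y_x|_{x=\pm1}&=&0&\text{in }(0,T),\\
y(0,\cdot)&=&y^0&\text{in }\Omega,
\end{array}
\right.
\end{equation}
whose solution is denoted by $y_v$, and with the problem
\begin{equation}\label{optimal}
\min_{v\in\U}\ \J(v):=\frac12\|y_v(T)-y^d\|_{L^2(\Omega)}^2+\frac\alpha2\|v\|_{L^2(\omega_T)}^2,\qquad
\U=\{v\in L^\infty(\omega_T): m\le v\le M\}.
\end{equation}
Here $y^0,y^d\in L^\infty(\Omega)$, $\alpha>0$ and $m<M$. We write $\beta=\max\{|m|,|M|\}$. For $a(x)=1-x^2$, the diffusion in \eqref{model} is that of the Budyko--Sellers climate model \cite{budyko,sellers}.

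Kenne, Djomegne and Zongo \cite{KDZ} studied \eqref{optimal} for strongly degenerate coefficients: $a\in C^1(\overline\Omega)$ is positive in $\Omega$, vanishes at $\pm1$, and $x\mapsto\int_0^x\mathrm ds/a(s)$ is integrable. By means of the abstract theory of \cite{CT}, they proved that a stationary control at which $\J''$ is positive on the critical cone is a strict $L^2$-local solution. We ask how far this conclusion can be improved from local to global.

For bilinear problems, uniqueness of the solution of the optimality system is classically obtained for a horizon or an initial state that is small in relation to the other data \cite{AB,BL}. Recently, El Mezegueldy and Dardour \cite{ED} removed the restriction on the horizon for scalar controls and a cost with an $L^1$ term, when the system is stable, the target is zero and $\alpha$ is large. For semilinear elliptic equations, Ahmad Ali, Deckelnick and Hinze \cite{ADH} certify global optimality when the adjoint state is small in terms of $\alpha$. All these conditions involve $\alpha$ and the target. Uniqueness for every target is known in some special situations; see \cite[Remark 2.5]{CH}.

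In the opposite direction, Pighin \cite{pighin} constructed semilinear elliptic problems with two global solutions. Christof and Hafemeyer \cite{CH} showed that nonuniqueness always occurs for a non-affine, weakly continuous control-to-state map, provided that a desired control may be chosen along with the target. There is no desired control in \eqref{optimal}. We shall see that here the answer depends on the strength of the degeneracy.

\begin{assumption}\label{ass}
We have $a=b^\gamma$, where $0\le\gamma<2$ and $b\in C^\infty(\overline\Omega)$ is concave, positive in $\Omega$, and zero at $\pm1$.
\end{assumption}

\begin{remark}
The main example is $a=(1-x^2)^\gamma$. For $1\le\gamma<2$ the coefficient satisfies the hypotheses of \cite{KDZ}. For $0<\gamma<1$ it is weakly degenerate, that is, $1/a\in L^1(\Omega)$. For $\gamma=0$ we understand $a\equiv1$.
\end{remark}

Throughout, $y^0\ge0$ and $y^0\ne0$. The \emph{contrast} of $y^0$ is $\kappa(y^0)=\operatorname{ess\,sup}y^0/\operatorname{ess\,inf}y^0\in[1,\infty]$, and we set
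\[
R(\kappa)=
\begin{cases}
1&\text{if }0\le\gamma<1,\\
1+\log\kappa&\text{if }\gamma=1,\\
\kappa^{\gamma-1}&\text{if }1<\gamma<2.
\end{cases}
\]
Under Assumption \ref{ass} we prove three results.
\begin{enumerate}[(1)]
\item If $\beta^2R(\kappa(y^0))\le c_0(a,T)$, then for all $\alpha$ and $y^d$ there is exactly one stationary control, and quadratic growth holds on the whole of $\U$ (Theorem \ref{upper}).
\item Let $\gamma\ge1$ and let $\omega$ contain an interval $(x_0,1)$. For every small $\beta$, the box $[-\beta,\beta]$ and every $\alpha$, there is a smooth positive $y^0$ with $\beta^2R(\kappa(y^0))\le C_0(a,T,\omega)$ for which some target gives two global solutions. For other targets, a control satisfying the sufficient conditions of \cite{KDZ} is not a global solution (Theorem \ref{lower}).
\item For the same $\gamma$ and $\omega$, two global solutions occur, with suitable $y^0>0$ and $y^d$, for every $T$, every $\alpha$ and all $m<0<M$ (Theorem \ref{anybox}).
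\end{enumerate}
Thus, for $\gamma<1$ and small $\beta$, second-order conditions are superfluous for all nonnegative initial states. In the setting of (2) they are needed, and they give only local information, however small $\beta$ is. Let $\kappa_*(\beta)$ be the infimum of the contrasts for which the sufficient conditions of \cite{KDZ} fail to imply global optimality for some $\alpha$ and $y^d$. Then (1) and (2) give, as $\beta\to0$,
\begin{equation}\label{critical}
\log\kappa_*(\beta)\asymp\beta^{-2}\quad(\gamma=1),\qquad
\kappa_*(\beta)\asymp\beta^{-2/(\gamma-1)}\quad(1<\gamma<2).
\end{equation}
We know of no earlier result relating global optimality to the degeneracy, and (1) appears to be new even for $a\equiv1$. We do not determine the best constants, and (2) and (3) are not claimed for every coefficient allowed in \cite{KDZ}.

The mechanism is as follows. For a positive state, the equation and the constraints are linear in the pair $(y,vy)$. This convexification is known; see for instance \cite{AVB}. Hence only the Tikhonov term can create non-global solutions, and its effect is governed by the derivative of $v\mapsto\log y_v$. We bound this derivative with the inequality of Li and Yau \cite{LY}. When $\gamma\ge1$, a control of very small $L^2$ norm changes the mass of a state concentrated at the boundary, and the cost incurred later can be concave in this mass. The difficulty is that the state is large near the boundary, which tends to make the constraints active there. We keep them inactive by constructing an adjoint state that vanishes at $(t,x)=(0,1)$ to a sufficiently high order.

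Section \ref{secstate} contains the estimates for positive solutions, and Section \ref{secfirst} the proof of (1). The adjoint states are constructed in Section \ref{secboundary}. Results (2) and (3) are proved in Sections \ref{secsecond} and \ref{secbox}.

\section{Results on the state equation}\label{secstate}

Assumption \ref{ass} is in force from now on, and
\[
\nu=\frac1{2-\gamma}.
\]
Controls are extended by zero to $Q$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(Q)$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$. The norms of $L^1(\Omega)$ and $L^2(\Omega)$ are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\|\cdot\|_\infty$ is the supremum norm. Positive constants $c,C$ depend only on $a$ and $T$, and from Section \ref{secsecond} on also on $\omega$.

Let $H^1_a(\Omega)$ be the space of locally absolutely continuous $f\in L^2(\Omega)$ with $\sqrt a f_x\in L^2(\Omega)$. The space $H^1(\Omega)$ is dense in it: truncate $f$, and then freeze its values near $\pm1$. Let $L=\partial_x(a\,\partial_x)$ be the nonpositive self-adjoint operator associated with the form $\int_\Omega af_xg_x\dx$ on $H^1_a(\Omega)$. The semigroup $S(t)=e^{tL}$ preserves positivity, constants and integrals. Weak solutions of \eqref{model} in the sense of \cite{KDZ} coincide with mild solutions.

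\subsection{Maximum principle results}

The first step below is the Li--Yau argument \cite{LY} under a curvature-dimension condition \cite{BGL}. We include it because the operator is degenerate.

\begin{lemma}\label{liyau}
Let $f\in L^\infty(\Omega)$, $f\ge0$, $f\ne0$, and $h(t)=S(t)f$.
\begin{enumerate}[(i)]
\item The map $t\mapsto t^\nu h(t)$ is nondecreasing on $(0,\infty)$.
\item $ce^{-C/t}\|f\|_1\le h(t)\le Ct^{-\nu}\|f\|_1$ for $0<t\le T$.
\item $h(s)\,S(t-s)\big(1/h(t)\big)\le\min\{\kappa(f),Cs^{-\nu}\}$ for $0<s<t\le T$.
\item If $f$ is nondecreasing in $x$, so is $h(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound by $\kappa(f)$ follows from $\operatorname{ess\,inf}f\le h\le\operatorname{ess\,sup}f$. For the other assertions, replace $a$ by $(b+\varepsilon)^\gamma$ and $f$ by $f+\delta$. As $\varepsilon\downarrow0$, the forms decrease on $H^1(\Omega)$ to a form whose closure is the original one. Hence the semigroups converge strongly in $L^2(\Omega)$ \cite[Theorem VIII.3.11]{kato}. The constants below are independent of $\varepsilon$ and $\delta$, so the assertions pass to the limits $\varepsilon\to0$ and then $\delta\to0$. We may therefore assume that $a$ and $h$ are smooth and positive on $\overline\Omega$ for $t>0$, with $h_x(t,\pm1)=0$.

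\noindent\textbf{Step 1.} We show that $\varphi=\log h$ satisfies
\begin{equation}\label{LY}
P:=L\varphi=\varphi_t-a\varphi_x^2\ge-\nu/t.
\end{equation}
Put $\zeta=\sqrt a$ and $g=\zeta\varphi_x$. Then $P=\zeta g_x+\zeta'g$, and differentiation gives
\[
P_t=LP+2a\varphi_xP_x+2\big[(\zeta g_x)^2-\zeta\zeta''g^2\big].
\]
For $\gamma>0$, the concavity of $\zeta^{2/\gamma}$ means that $-\zeta\zeta''\ge\frac{2-\gamma}{\gamma}(\zeta')^2$. By the Cauchy--Schwarz inequality, the bracket is then at least $P^2/(2\nu)$. For $\gamma=0$ it equals $P^2/(2\nu)$. Moreover, $P_x=(\varphi_t-a\varphi_x^2)_x=0$ at $x=\pm1$. Comparison with the solution $-\nu/(t-t_0)$ of $z'=z^2/\nu$, followed by $t_0\downarrow0$, proves \eqref{LY}. Assertion (i) follows.

\noindent\textbf{Step 2.} Let $D=\int_\Omega b^{-\gamma/2}\dx<\infty$. Any two points $x,x'$ are joined during $[s,t]$ by a path with $|\dot x|\le D\sqrt a/(t-s)$. Along it, \eqref{LY} gives $\frac{\mathrm d}{\mathrm dr}\varphi(r,x(r))\ge-\dot x^2/(4a)-\nu/r$. Hence
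\[
h(s,x)\le(t/s)^\nu e^{D^2/(4(t-s))}h(t,x').
\]
We use this for the pairs of times $(t/2,t)$ and $(t,T+1)$, and integrate in $x$ and in $x'$ respectively. This proves (ii).

\noindent\textbf{Step 3.} Let $k=h(s)S(t-s)(1/h(t))$. By \eqref{LY},
\[
(\partial_r+L)\frac1{h(r)}=-\frac{2P(r)}{h(r)}\le\frac{2\nu}{r}\,\frac1{h(r)}.
\]
Thus $r^{-2\nu}S(r-s)(1/h(r))$ is nonincreasing for $r\ge s$, and $k\le(t/s)^{2\nu}$. This proves (iii) when $t\le2s$.

If $t>2s$, we apply \eqref{LY} to both factors of $k$ and obtain $Lk\ge kL\log k\ge-(2\nu/s)k$. Since $k_x(\pm1)=0$, the map $r\mapsto e^{2\nu r/s}S(r)k$ is nondecreasing. By symmetry of the semigroup, $\|k\|_1=\langle h(t),1/h(t)\rangle=2$. Therefore $k\le e^{2\nu}S(s)k\le Cs^{-\nu}$ by (ii).

Finally, in (iv) we may take $f$ smooth and constant near $\pm1$. The flux $j=ah_x$ solves $j_t=aj_{xx}$ with zero boundary values and $j(0)\ge0$, so $j\ge0$.
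\end{proof}

By (ii), $S(t)$ maps $L^2(\Omega)$ boundedly into $L^\infty(\Omega)$. Hence $S(t)$ is compact for $t>0$, and so is the embedding $H^1_a(\Omega)\hookrightarrow L^2(\Omega)$.

\subsection{Relative variations of the state}

From now on $h(t)=S(t)y^0$. Let $\|u\|_\infty,\|v\|_\infty\le\beta$, and let $U_u(t,s)$ be the evolution operator of $L+u$. The weak maximum principle gives
\begin{equation}\label{comp}
e^{-\beta(t-s)}S(t-s)f\le U_u(t,s)f\le e^{\beta(t-s)}S(t-s)f\qquad\text{for }f\ge0.
\end{equation}
In particular $e^{-\beta t}h\le y_u\le e^{\beta t}h$. For $w\in L^2(Q)$ we define
\[
\Theta_{u,v}w(t)=\frac1{y_u(t)}\int_0^tU_u(t,s)\big(y_v(s)w(s)\big)\ds,\qquad\Theta=\Theta_{0,0}.
\]
Duhamel's formula and \eqref{comp} yield
\begin{gather}
y_v-y_u=y_u\,\Theta_{u,v}(v-u),\label{duhamel}\\
e^{-2\beta T}\Theta w\le\Theta_{u,v}w\le e^{2\beta T}\Theta w\qquad\text{for }w\ge0.\label{compTheta}
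\end{gather}

\begin{lemma}\label{theta}
For $w\in L^2(Q)$ and $0<t\le T$ we have $\|\Theta w(t)\|_2^2\le CR(\kappa(y^0))\|w\|^2$. If $w$ vanishes on $(0,T/2)\times\Omega$, then $\|\Theta w(t)\|_2\le C\|w\|$.
\end{lemma}

\begin{proof}
Let $\kappa=\kappa(y^0)$. The operator $Af=S(t-s)(h(s)f)/h(t)$ is positive and $A1=1$, so $(Af)^2\le A(f^2)$. By Lemma \ref{liyau}(iii),
\[
\|Af\|_2^2\le\int_\Omega f^2\,h(s)\,S(t-s)\big(1/h(t)\big)\dx\le\min\{\kappa,Cs^{-\nu}\}\|f\|_2^2.
\]
Hence $\|\Theta w(t)\|_2\le\int_0^t\min\{\kappa,Cs^{-\nu}\}^{1/2}\|w(s)\|_2\ds$. Both assertions follow from the Cauchy--Schwarz inequality, because $1-1/\nu=\gamma-1$ and so
\begin{equation}\label{intR}
\int_0^T\min\{\kappa,Cs^{-\nu}\}\ds\le CR(\kappa).\qedhere
\end{equation}
\end{proof}

\section{Sufficiency of the first-order optimality conditions}\label{secfirst}

We first recall some facts from \cite{KDZ}, with reasons that also cover $\gamma<1$. Let $v_k\in\U$ converge weakly to $v$ in $L^2(\omega_T)$. The energy estimate and the Aubin--Lions lemma give $y_{v_k}\to y_v$ in $L^2(Q)$. Duhamel's formula and the compactness of $S(t)$ then give
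\begin{equation}\label{weak}
y_{v_k}(T)\to y_v(T)\quad\text{in }L^2(\Omega).
\end{equation}
Thus $\J$ is weakly lower semicontinuous on $\U$, and \eqref{optimal} has a solution.

The adjoint state $q\in L^\infty(Q)$ of a control $u$ solves $-q_t-Lq=uq$, $q(T)=y_u(T)-y^d$. For $w=v-u$, integration by parts gives $\langle q(T),y_v(T)-y_u(T)\rangle=(q,wy_v)$. Hence
\begin{equation}\label{exact}
\J(v)-\J(u)=(\alpha u+y_vq,w)+\frac\alpha2\|w\|^2+\frac12\|y_v(T)-y_u(T)\|_2^2.
\end{equation}
The functional $\J$ is smooth on $L^\infty(\omega_T)$. By \eqref{duhamel} and \eqref{exact}, $\J'(u)w=(\alpha u+y_uq,w)$ and
\begin{equation}\label{hess}
\J''(u)w^2=\alpha\|w\|^2+2(y_uqw,\Theta_{u,u}w)+\|y_u(T)\Theta_{u,u}w(T)\|_2^2.
\end{equation}
Both forms are continuous on $L^2(\omega_T)$. A control $u\in\U$ is \emph{stationary} if $\J'(u)(v-u)\ge0$ for all $v\in\U$. Equivalently, $(\alpha u+y_uq)(v-u)\ge0$ almost everywhere for all $v\in\U$, or $u$ is the projection of $-y_uq/\alpha$ onto $[m,M]$ in $\omega_T$.

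The critical cone $C_0(u)$ consists of those $w\in L^2(\omega_T)$ for which $(\alpha u+y_uq)w=0$, $w\ge0$ where $u=m$, and $w\le0$ where $u=M$. The sufficient condition of \cite{KDZ} requires that $u$ be stationary and that
\begin{equation}\label{ssc}
\J''(u)w^2>0\qquad\text{for all }w\in C_0(u)\setminus\{0\}.
\end{equation}

\begin{theorem}[Global optimality]\label{upper}
Under Assumption \ref{ass}, there is $c_0=c_0(a,T)>0$ with the following property. Let $y^0\in L^\infty(\Omega)$, $y^0\ge0$, $y^0\neq0$, and suppose that
\[
\beta^2R(\kappa(y^0))\le c_0.
\]
Then for every $\omega$, every $\alpha>0$ and every $y^d\in L^\infty(\Omega)$, problem \eqref{optimal} has exactly one stationary control $u$. It satisfies $\J''(u)w^2\ge\frac\alpha2\|w\|^2$ on $C_0(u)$, and
\begin{equation}\label{growth}
\J(v)\ge\J(u)+\frac\alpha4\|v-u\|^2\qquad\text{for all }v\in\U.
\end{equation}
\end{theorem}

The proof rests on an inequality in which the adjoint state no longer appears.

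\begin{lemma}\label{key}
Let $u$ be stationary, $v\in\U$ and $w=v-u$. Then
\[
\J(v)-\J(u)\ge\frac\alpha2\|w\|^2-\alpha\beta\|w\|\,\|\Theta_{u,v}w\|.
\]
\end{lemma}

\begin{proof}
We multiply $(\alpha u+y_uq)w\ge0$ by the bounded positive function $y_v/y_u=1+\Theta_{u,v}w$. This gives $(\alpha u+y_vq)w\ge-\alpha uw\,\Theta_{u,v}w$, which we insert into \eqref{exact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Since $R\ge1$, Lemma \ref{theta} allows us to choose $c_0$ so that
\begin{equation}\label{small}
\beta e^{2\beta T}\|\Theta\|_{\mathcal L(L^2(Q))}\le\tfrac14.
\end{equation}
By \eqref{compTheta}, $\beta\|\Theta_{u,v}w\|\le\frac14\|w\|$ for all $u,v\in\U$ and all $w$. Lemma \ref{key} now gives \eqref{growth} at every stationary $u$, so there is at most one. A solution of \eqref{optimal} exists and is stationary. On $C_0(u)$ we have $y_uqw=-\alpha uw$, so \eqref{hess} gives the bound for $\J''(u)$.
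\end{proof}

\begin{remark}\label{rem}
Only \eqref{small} was used. If $\gamma<1$ and $T\le1$, the proof of Lemma \ref{theta} gives $\|\Theta\|^2\le C(a)T^{2-\nu}$. So, for any given box, the conclusions hold on a short horizon that is independent of $\alpha$, $y^d$ and $y^0\ge0$.

For an arbitrary coefficient as in \cite{KDZ} and $\kappa=\kappa(y^0)<\infty$, the elementary bound by $\kappa$ in Lemma \ref{liyau}(iii) still gives $\|\Theta\|\le T\sqrt\kappa$. The conclusions then hold when $4\beta Te^{2\beta T}\kappa^{1/2}\le1$. Theorem \ref{lower} below, with $\gamma$ close to $2$, shows that the exponent $1/2$ cannot be lowered in that class.
\end{remark}

\section{Regularity results at the degenerate boundary}\label{secboundary}

In the rest of the paper $1\le\gamma<2$, so that $\nu\ge1$. We set $n=\lceil\nu\rceil$ and
\[
\varrho(t,x)=\varrho_t(x)=t^\nu+1-x,\qquad\ell=\varrho^{1/\nu}.
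\]
Note that $t\le\ell$ and $(1-x)^{1/\nu}\le\ell$, and that $\ell\ge1$ for $x\le0$. Let $X$ be the Banach space of functions on $Q$ with $\|F\|_X:=\|F/\varrho\|_\infty<\infty$. The aim of this section is the following result.

\begin{proposition}\label{schauder}
There are a finite-dimensional space $E\subset L^\infty(\Omega)$, a function $H\in X$ and a bounded linear operator $\K:X\to X$ such that:
\begin{enumerate}[(i)]
\item $-H_t-LH=0$, $H(T)\in E$, and $H$ does not vanish identically on any open subset of $Q$;
\item for $F\in X$, the function $p=\K F$ solves $-p_t-Lp=F$ with $p(T)\in E$, and
\begin{equation}\label{Kest}
\|\K F\|_X\le C\sigma\|F\|_X+C_\sigma\|F\|\qquad\text{for every }\sigma\in(0,T].
\end{equation}
\end{enumerate}
\end{proposition}

As in pointwise Schauder theory \cite{han}, we subtract a Taylor expansion from Duhamel's integral. Two lemmas are needed. In the first, a one-sided bound on a time derivative is turned into a two-sided one, in the spirit of Aronson and B\'enilan \cite{ArB}.

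\begin{lemma}\label{weighted}
If $0<r\le s$ and $|f|\le\varrho_s$, then $|L^jS(r)f|\le C_jr^{-j}\varrho_s$ for $j=0,1,2,\dots$
\end{lemma}

\begin{proof}
Since $a(\pm1)=0$, the function $\varrho_s$ belongs to $D(L)$. Using $\varrho_s^{2-\gamma}\ge s$, we find
\[
|L\varrho_s|=|a'|\le C(1-x)^{\gamma-1}\le C\varrho_s^{\gamma-1}\le C\varrho_s/s.
\]
Hence $S(r)\varrho_s\le e^{Cr/s}\varrho_s$, which settles $j=0$. By Lemma \ref{liyau}(i), the operator $B=LS(r)+\frac\nu rS(r)$ is positive. Therefore
\[
|Bf|\le B\varrho_s=S(r)L\varrho_s+\frac\nu rS(r)\varrho_s\le\frac Cr\varrho_s,
\]
which settles $j=1$. For $j\ge2$, write $L^jS(r)=(LS(r/j))^j$.
\end{proof}

\begin{lemma}\label{taylor}
Let $f\in L^2(\Omega)$ and $\psi(t)=S(s-t)f$ for $0\le t<s$. Every $L^j\psi$ is continuous on $[0,s)\times[0,1]$, and on this set
\begin{equation}\label{tay1}
|\psi(t,x)-\psi(0,1)|\le C\ell(t,x)\sup_{[0,t]\times[x,1]}|L\psi|.
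\end{equation}
If $L^i\psi(0,1)=0$ for $0\le i<j$, then
\begin{equation}\label{tayj}
|\psi(t,x)|\le C_j\ell(t,x)^j\sup_{[0,t]\times[x,1]}|L^j\psi|.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{liyau}(ii) and the analyticity of $S$ in $L^2(\Omega)$, the map $t\mapsto\psi(t)$ is smooth from $[0,s)$ into $L^\infty(\Omega)$, with $\psi_t=-L\psi$. Testing the definition of $L$ with functions in $H^1(\Omega)$ gives $a(x)\psi_x(t,x)=-\int_x^1L\psi(t)$. By concavity of $b$, we have $a(x)\ge c(1-x)^\gamma$ on $[0,1]$. Thus
\[
|\psi_x(t,x)|\le C(1-x)^{1-\gamma}\|L\psi(t)\|_{L^\infty(x,1)}.
\]
Since $2-\gamma=1/\nu>0$, integration in $x$ and in $t$ gives the continuity of $\psi$ and \eqref{tay1}. The same applies to each $L^j\psi$, and \eqref{tayj} follows by iteration.
\end{proof}

\begin{proof}[Proof of Proposition \ref{schauder}]
\textbf{Step 1.} An eigenfunction $\phi$ of $L$ is bounded, and $\phi(1)\ne0$. Otherwise \eqref{tay1} at $t=0$ would force $\phi=0$ near $1$, and hence in $\Omega$ by uniqueness for the ordinary differential equation. As $S(t)$ is compact, we may choose eigenfunctions $\phi_0,\dots,\phi_n$ with distinct eigenvalues $-\lambda_0,\dots,-\lambda_n$ and $\phi_i(1)=1$. Let $E$ be their span.

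Because the Vandermonde matrix is invertible, there are linear combinations $H_0,\dots,H_n$ of the functions $e^{\lambda_it}\phi_i(x)$ such that
\[
L^iH_j(0,1)=\delta_{ij}\qquad(0\le i,j\le n).
\]
By \eqref{tayj}, $|H_j|\le C\ell^j$ in $Q$. Since $n\ge\nu$, the function $H:=H_n$ belongs to $X$. The exponentials are linearly independent on every interval, and no $\phi_i$ vanishes on an interval. This proves (i).

\noindent\textbf{Step 2.} For $0<s\le T$ and $f\in L^2(\Omega)$, put $d_j=(L^jS(s)f)(1)$ and
\[
\Psi_s[f](t)=\chi_{\{t<s\}}S(s-t)f-\sum_{j=0}^{n-1}d_jH_j(t).
\]
We claim that
\begin{equation}\label{Psi}
\|\Psi_s[f]\|_X\le C\|f/\varrho_s\|_\infty.
\end{equation}
Let $|f|\le\varrho_s$, fix $(t,x)\in Q$, and write $\ell=\ell(t,x)$. Lemma \ref{weighted} gives $|d_j|\le Cs^{\nu-j}$, and $j<\nu$ in the sum.

If $s\le2\ell$ or $x<0$, then $s\le C\ell$, and so
\[
|\Psi_s[f](t,x)|\le C\varrho_s(x)+C\sum_{j<n}s^{\nu-j}\ell^j\le C\ell^\nu.
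\]
Otherwise $x\ge0$, $t<s/2$ and $1-x\le s^\nu$. By Lemma \ref{weighted}, on $[0,t]\times[x,1]$ we have $|L^n\Psi_s[f]|\le C(s^{\nu-n}+1)\le Cs^{\nu-n}$. By construction, $L^i\Psi_s[f](0,1)=0$ for $i<n$. Hence \eqref{tayj} gives $|\Psi_s[f](t,x)|\le C\ell^ns^{\nu-n}\le C\ell^\nu$. This proves \eqref{Psi}.

\noindent\textbf{Step 3.} Define $\K F(t)=\int_0^T\Psi_s[F(s)](t)\ds$. This is $\int_t^TS(s-t)F(s)\ds$ minus a linear combination of the $H_j$. It therefore solves the required equation, with final value in $E$. By \eqref{Psi}, $\K$ is bounded on $X$.

To obtain \eqref{Kest}, fix $t$. The values of $s$ in $(0,2\sigma)\cup(t,t+\sigma]$ contribute at most $C\sigma\|F\|_X\varrho_t$ to the integral. For all other $s$,
\[
\Psi_s[F(s)](t)=\Psi_{s-\sigma}[S(\sigma)F(s)](t),\qquad
|S(\sigma)F(s)|\le C\sigma^{-2\nu}\|F(s)\|_2\,\varrho_{s-\sigma},
\]
by Lemma \ref{liyau}(ii). By \eqref{Psi}, these values contribute at most $C_\sigma\|F\|\varrho_t$.
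\end{proof}

For $u\in L^\infty(\omega_T)$, let $\K_up=\K(up)$. Whenever $\|\K_u\|_{\mathcal L(X)}\le\frac12$, we put $p_u=(I-\K_u)^{-1}H$. Then $p_0=H$ and
\begin{equation}\label{pu}
-\partial_tp_u-Lp_u=up_u,\qquad p_u(T)\in E,\qquad\|p_u\|_X\le C,\qquad\|p_u-p_v\|_X\le C\|\K_{u-v}\|_{\mathcal L(X)}.
\end{equation}
As $p_u\in C([0,T];L^2(\Omega))$, the pointwise bounds in \eqref{pu} also hold at $t=T$. We fix $r_0\in(0,1]$ such that $\|\K_u\|_{\mathcal L(X)}\le\frac12$ whenever $\|u\|_\infty\le r_0$.

\section{Second-order sufficient conditions without global optimality}\label{secsecond}

This section is devoted to our main result. It shows that, up to the value of the constant, the condition of Theorem \ref{upper} cannot be relaxed.

\begin{theorem}[Lower bound]\label{lower}
Let Assumption \ref{ass} hold with $1\le\gamma<2$, and let $\omega\supset(x_0,1)$ for some $x_0\in\Omega$. There are $\beta_0,C_0>0$, depending only on $a,T,\omega$, with the following property. Let $0<\beta\le\beta_0$, $[m,M]=[-\beta,\beta]$ and $\alpha>0$. Then there are a positive $y^0\in C^\infty(\overline\Omega)$ with
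\[
\beta^2R(\kappa(y^0))\le C_0,
\]
a function $\bar y^d\in L^\infty(\Omega)$, and numbers $\xi_*\in\R$ and $\delta>0$, such that problem \eqref{optimal} with the target $\bar y^d+\xi$ has
\begin{enumerate}[(i)]
\item for $\xi=0$, a stationary control that is not an $L^\infty$-local solution;
\item for $\xi=\xi_*$, at least two global solutions;
\item for almost every $\xi\in(\xi_*,\xi_*+\delta)$, a stationary control that satisfies \eqref{ssc} and is not a global solution.
\end{enumerate}
\end{theorem}

Replacing $(y^0,y^d,\alpha)$ by $(ky^0,ky^d,k^2\alpha)$, with $k>0$, multiplies $\J$ by $k^2$ and preserves the contrast. It is therefore enough to treat one value of $\alpha$, which we are free to choose.

\subsection{The initial states}

Fix a nonincreasing $\Phi\in C^\infty([0,\infty))$ with $\Phi(0)=1$, $\Phi=0$ on $[2,\infty)$ and $\int_0^\infty\Phi=1$. For real $N\ge1$ we take
\begin{equation}\label{y0}
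y^0(x)=1+N\Phi\big(N(1-x)\big).
\end{equation}
Its contrast is $N+1$, and we write $R_N=R(N+1)$. All constants below are independent of $N$.

\begin{lemma}\label{hN}
For all sufficiently large $N$, the function $h(t)=S(t)y^0$ satisfies
\[
1\le h\le C/\varrho\quad\text{in }Q,\qquad cR_N\le\int_0^{T/4}\!\!\int_\omega h^2\dx\dt\le\|h\|^2\le CR_N.
\]
\end{lemma}

\begin{proof}
The function $g(t)=h(t)-1$ is nonnegative and has integral $1$. By Lemma \ref{liyau}, it is nondecreasing in $x$ and $t^\nu g\le C$. Monotonicity gives $(1-x)g\le1$, and the first assertion follows. Next, $\|h(t)\|_2^2\le3\|h(t)\|_\infty\le3\min\{N+1,Ct^{-\nu}\}$, so \eqref{intR} gives the upper bound for $\|h\|^2$.

For $t\ge N^{-1/\nu}$, Lemma \ref{weighted} yields
\[
\int_\Omega(1-x)g(t)\dx\le\langle g(0),S(t)\varrho_t\rangle\le C(t^\nu+2/N)\le C't^\nu.
\]
Thus at least half of the mass of $g(t)$ lies in $\{1-x<2C't^\nu\}$. This set is contained in $\omega$ for $t\le t_0$, where $t_0\in(0,T/4]$ is independent of $N$. By the Cauchy--Schwarz inequality, $\int_\omega g(t)^2\dx\ge ct^{-\nu}$ for $N^{-1/\nu}\le t\le t_0$. Integration in $t$ gives the lower bound.
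\end{proof}

The next lemma says that $\Theta$ reaches the size $\sqrt{R_N}$ in only one direction.

\begin{lemma}\label{rankone}
For every $\varepsilon>0$ there are $C_\varepsilon$ and $N_\varepsilon$ such that
\[
\|\Theta w\|\le\varepsilon\sqrt{R_N}\,\|w\|+C_\varepsilon|(h,w)|\qquad\text{for all }N\ge N_\varepsilon,\ w\in L^2(Q).
\]
\end{lemma}

\begin{proof}
Let $0<\sigma\le t\le T$ and $\|f\|_2\le1$. Put $F(s)=S(t-s)f$ for $s<t$ and $F(s)=0$ for $s\ge t$. Then
\[
\langle h(t)\Theta w(t),f\rangle=(hw,F)=F(0,1)\,(h,w)+\big(h(F-F(0,1)),w\big).
\]
For $s\le\sigma/2$ we have $\|F(s)\|_\infty+\|LF(s)\|_\infty\le C_\sigma$, so $|F-F(0,1)|\le C_\sigma\ell$ there by \eqref{tay1}. For $s>\sigma/2$ we have $h(s)\le C_\sigma$ and $\|F(s)\|_2\le1$. Taking the supremum over $f$ and using $h\ge1$, we get
\[
\|\Theta w(t)\|_2\le C_\sigma|(h,w)|+C_\sigma(1+\|h\ell\|)\|w\|\qquad(\sigma\le t\le T).
\]
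Together with Lemma \ref{theta} for $t<\sigma$, this gives
\[
\|\Theta w\|\le\big[C\sqrt{\sigma R_N}+C_\sigma(1+\|h\ell\|)\big]\|w\|+C_\sigma|(h,w)|.
\]
By Lemma \ref{hN}, $h\ell\le rh+Cr^{1-\nu}$ for every $r>0$. Hence $\|h\ell\|=o(\sqrt{R_N})$ as $N\to\infty$. It remains to choose first $\sigma$ small and then $N$ large.
\end{proof}

\subsection{A stationary control with a direction of negative curvature}

Let $\eta>0$. If $p_u$ is defined, we set
\begin{equation}\label{target}
Y(u)=y_u(T)+\alpha\eta\,p_u(T)\in L^\infty(\Omega).
\end{equation}
By \eqref{pu}, the adjoint state of $u$ for the target $Y(u)$ is $q=-\alpha\eta p_u$.

\begin{proposition}\label{saddle}
There are $\eta_0,K,C_1>0$, depending only on $a,T,\omega$, with the following property. Let $0<\eta\le\eta_0$, and choose $\alpha$ and $N$ by $\alpha=R_N=K\eta^{-2}$. Then the equation
\begin{equation}\label{fixed}
u=\eta\chi_\omega y_up_u
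\end{equation}
has exactly one solution $\bar u$ with $\|\bar u\|_\infty\le r_0$, and $\|\bar u\|_\infty\le C_1\eta$. For the target $Y(\bar u)$ we have $\J'(\bar u)=0$, and $\J''(\bar u)w^2<0$ for some $w\in L^\infty(\omega_T)$.
\end{proposition}

\begin{proof}
We take $\eta_0\le1$ and $K$ so large that Lemma \ref{hN} applies. The constants $c,C$ below do not depend on $K$ or $\eta$. We use \eqref{comp}--\eqref{compTheta} with $1$ in place of $\beta$.

\noindent\textbf{Step 1.} For $\|u\|_\infty,\|v\|_\infty\le r_0$ we have $ch\le y_u\le Ch$. Since $\Theta1=t$, we also have $|y_u-y_v|\le C\|u-v\|_\infty h$. By \eqref{pu}, $|p_u|\le C\varrho$ and $|p_u-p_v|\le C\|u-v\|_\infty\varrho$. Now $h\varrho\le C$, so the right-hand side of \eqref{fixed} is bounded by $C_1\eta$ and has Lipschitz constant at most $C\eta$ in $L^\infty(\omega_T)$. For small $\eta_0$, the contraction principle gives $\bar u$.

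Equation \eqref{fixed} says that $\alpha\bar u+y_{\bar u}q=0$ in $\omega_T$, that is, $\J'(\bar u)=0$. Let $Q_1=(0,T/4)\times\omega$ and $Q_2=(T/2,T)\times\omega$. We have $y_{\bar u}\ge c$ and $\|p_{\bar u}-H\|_X\le C\eta$. By Proposition \ref{schauder}(i), after reducing $\eta_0$,
\begin{equation}\label{ulow}
\|\bar u\|_{L^2(Q_2)}\ge c\eta.
\end{equation}

\noindent\textbf{Step 2.} Define successively
\[
w_1=\frac{h\chi_{Q_1}}{\|h\|_{L^2(Q_1)}^2},\qquad\theta_1=\Theta_{\bar u,\bar u}w_1,\qquad w_2=\bar u\,\theta_1\chi_{Q_2},\qquad\theta_2=\Theta_{\bar u,\bar u}w_2.
\]
Lemmas \ref{hN} and \ref{theta} give $\|w_1\|^2\le C/R_N$ and $\|\theta_1\|\le C$. We have $w_1\ge0$ and $(h,w_1)=1$, and $1\le h(t)\le C$ for $t\ge T/2$. Hence Lemma \ref{liyau}(ii) gives
\[
c\le\theta_1(t)\le C\qquad\text{for }T/2\le t\le T.
\]
With \eqref{ulow}, this yields $c\eta\le\|w_2\|\le C\eta$. The function $\theta_2$ vanishes for $t<T/2$, and $\|\theta_2(t)\|_2\le C\eta$ by Lemma \ref{theta}.

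Let $w=w_1+w_2$. Since $(\bar uw_2,\theta_1)=\|w_2\|^2$ and $(\bar uw_1,\theta_2)=0$, formula \eqref{hess} becomes
\begin{align*}
\frac1\alpha\J''(\bar u)w^2
&=\|w_1\|^2-\|w_2\|^2-2(\bar uw_1,\theta_1)-2(\bar uw_2,\theta_2)+\frac1\alpha\|y_{\bar u}(T)(\theta_1+\theta_2)(T)\|_2^2\\
&\le\frac C{R_N}-c\eta^2+\frac{C\eta}{\sqrt{R_N}}+C\eta^3+\frac C\alpha
\le\eta^2\Big(-c+\frac CK+\frac C{\sqrt K}+C\eta\Big).
\end{align*}
This is negative if $K$ is large and $\eta_0$ is small.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{lower}]
We apply Proposition \ref{saddle} with $\eta=\beta/(2C_1)$. Then $\beta^2R_N=4C_1^2K=:C_0$, and $N\to\infty$ as $\beta\to0$. Let $\bar y^d=Y(\bar u)$. Since $\|\bar u\|_\infty\le\beta/2$, assertion (i) holds.

Put
\[
\mu(v)=\int_\Omega\big(y_v(T)-y_{\bar u}(T)\big)\dx.
\]
By \eqref{weak}, $\mu$ is weakly continuous on $\U$. If $\J_0$ is the cost for the target $\bar y^d$, then the cost for $\bar y^d+\xi$ is, up to an additive constant,
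\[
\J_\xi=\J_0-\xi\mu.
\]

\noindent\textbf{Step 1.} We show that, for small $\beta_0$, every stationary control $u$ of any $\J_\xi$ satisfies
\begin{equation}\label{star}
\J_\xi(v)-\J_\xi(u)\ge\frac\alpha4\|v-u\|^2-2\alpha\big(\mu(v)-\mu(u)\big)^2\qquad\text{for all }v\in\U.
\end{equation}
Let $w=v-u$ and $d=\mu(v)-\mu(u)$. By \eqref{duhamel} and \eqref{comp},
\begin{equation}\label{mass}
d=(z,w),\qquad\text{where }z(s)=y_v(s)\,U_u(T,s)^*1\quad\text{and}\quad e^{-\beta T}h\le z\le e^{\beta T}h.
\end{equation}
Since $\beta^2R_N=C_0$, Lemma \ref{hN} gives
\[
|(h,w)|\le|d|+C\beta\|h\|\|w\|\le|d|+C\|w\|.
\]
Likewise, \eqref{compTheta} and Lemma \ref{theta} give
\[
\|\Theta_{u,v}w-\Theta w\|\le(e^{2\beta T}-1)\big\|\Theta|w|\big\|\le C\|w\|.
\]
We now use Lemma \ref{rankone} with $\varepsilon=1/(16\sqrt{C_0})$. For small $\beta_0$,
\[
\beta\|\Theta_{u,v}w\|\le\big(\tfrac1{16}+C\beta\big)\|w\|+C\beta|d|\le\tfrac18\|w\|+|d|.
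\]
Lemma \ref{key} and the inequality $\|w\||d|\le\frac18\|w\|^2+2d^2$ yield \eqref{star}.

\noindent\textbf{Step 2.} We prove (ii). The control $\bar u$ is interior to $\U$ in $L^\infty(\omega_T)$, and $\mu'(\bar u)\ne0$ by \eqref{mass}. So $\mu$ takes both signs on $\U$. Moreover, $\bar u$ minimizes none of the $\J_\xi$. For $\xi=0$ this is (i), and for $\xi\ne0$ we have $\J_\xi'(\bar u)=-\xi\mu'(\bar u)\neq0$. On the other hand, \eqref{star} with $\xi=0$ and $u=\bar u$ shows that
\begin{equation}\label{barrier}
\J_\xi(v)=\J_0(v)\ge\J_0(\bar u)\qquad\text{for all }\xi\in\R\text{ and all }v\in\U\text{ with }\mu(v)=0.
\end{equation}
The minima
\[
V_\pm(\xi)=\min\{\J_\xi(v):v\in\U,\ \pm\mu(v)\ge0\}
\]
are attained. They are concave, hence continuous, functions of $\xi$. As $\xi\to\pm\infty$, we have $V_\pm(\xi)\to-\infty$ while $V_\mp(\xi)\ge0$. So $V_+(\xi_*)=V_-(\xi_*)$ for some $\xi_*$. This common value is the minimum of $\J_{\xi_*}$ on $\U$, and is therefore less than $\J_{\xi_*}(\bar u)=\J_0(\bar u)$. By \eqref{barrier}, the corresponding minimizers $u_\pm$ satisfy $\mu(u_-)<0<\mu(u_+)$. They are two distinct global solutions.

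\noindent\textbf{Step 3.} We prove (iii). The function $V_-$ is continuous and nondecreasing, and $V_+(\xi)\le V_+(\xi_*)-(\xi-\xi_*)\mu(u_+)$. Hence there is $\delta>0$ such that
\[
V_+(\xi)<V_-(\xi)<\J_0(\bar u)\qquad\text{for }\xi_*<\xi<\xi_*+\delta.
\]
For such $\xi$, let $u$ attain $V_-(\xi)$. By \eqref{barrier}, $\mu(u)<0$. So $u$ is an $L^2$-local solution, and in particular stationary, but it is not a global solution.

It remains to verify \eqref{ssc}. We use a standard argument for generic linear perturbations (compare \cite{BDL}). The concave function $V_-$ has a second-order expansion at almost every $\xi$. At such a point, the inequality $V_-(\xi+r)\le V_-(\xi)-r\mu(u)$ gives $V_-'(\xi)=-\mu(u)$. Hence, for some $B>0$ and all small $|r|$,
\[
V_-(\xi+r)\ge\J_\xi(u)-r\mu(u)-Br^2.
\]
Let $v\in\U$ be close to $u$ in $L^2(\omega_T)$, and let $d=\mu(v)-\mu(u)$. Then $\mu(v)<0$, so $\J_{\xi+r}(v)\ge V_-(\xi+r)$. It follows that $\J_\xi(v)-\J_\xi(u)\ge rd-Br^2$. The choice $r=d/(2B)$ gives $d^2\le4B(\J_\xi(v)-\J_\xi(u))$. Inserting this into \eqref{star}, we obtain
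\begin{equation}\label{qg}
\J_\xi(v)-\J_\xi(u)\ge\Lambda\|v-u\|^2,\qquad\Lambda=\frac{\alpha}{4(1+8\alpha B)}.
\end{equation}

Finally, let $w\in C_0(u)$. Let $w_k=w$ at the points where $|w|\le k$ and $|u|\notin(\beta-1/k,\beta)$, and $w_k=0$ elsewhere. Then $u+rw_k\in\U$ for small $r>0$, and $\J_\xi'(u)w_k=0$. Taylor's formula in $L^\infty(\omega_T)$ and \eqref{qg} give $\J_\xi''(u)w_k^2\ge2\Lambda\|w_k\|^2$. Since $w_k\to w$ in $L^2(\omega_T)$, we conclude that $\J_\xi''(u)w^2\ge2\Lambda\|w\|^2$.
\end{proof}

Theorems \ref{upper} and \ref{lower} give $c_0\le\beta^2R(\kappa_*(\beta))\le C_0$ for $\beta\le\beta_0$, which is \eqref{critical}. The same bounds hold for the critical contrast at which global solutions cease to be unique.

\section{Nonuniqueness for arbitrary control bounds}\label{secbox}

By Remark \ref{rem}, for $\gamma<1$ and a given box, a short horizon guarantees uniqueness for all nonnegative initial states. Our last result shows that no such horizon exists for $\gamma\ge1$, if the control reaches the boundary.

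\begin{theorem}\label{anybox}
Let Assumption \ref{ass} hold with $1\le\gamma<2$, and let $\omega\supset(x_0,1)$ for some $x_0\in\Omega$. For every $T>0$, every $\alpha>0$ and all $m<0<M$, there are a positive $y^0\in C^\infty(\overline\Omega)$ and a target $y^d\in L^\infty(\Omega)$ for which \eqref{optimal} has at least two global solutions.
\end{theorem}

\begin{proof}
Constants may now depend on $m$ and $M$. By scaling, we may again choose $\alpha$. We take $y^0$ as in \eqref{y0}, with $\alpha=R_N=K\eta^{-2}$ and a small $\eta\le\eta_0$.

\noindent\textbf{Step 1.} By \eqref{Kest}, $\|\K_u\|_{\mathcal L(X)}\le C\sigma\|u\|_\infty+C_\sigma\|u\|$. Hence there is $r_1>0$, independent of $\eta$, such that $p_u$ is defined on the closed convex set
\[
\mathcal B=\{u\in\U:\|u\|\le r_1\}\subset L^2(\omega_T).
\]
The same estimate and \eqref{pu} show that $u\mapsto p_u$ is continuous from $\mathcal B$ into $X$. By \eqref{comp}, \eqref{pu} and Lemma \ref{hN},
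\begin{equation}\label{unif}
\|y_v(T)\|_\infty\le C\quad(v\in\U),\qquad\|y_up_u\|_\infty+\|p_u(T)\|_\infty\le C\quad(u\in\mathcal B).
\end{equation}
The map $Y$ in \eqref{target} is continuous from $\mathcal B$ into $L^2(\Omega)$. The closure $\mathcal Y$ of its range is bounded in $L^\infty(\Omega)$. It is compact in $L^2(\Omega)$, by \eqref{weak} and because $E$ is finite-dimensional.

\noindent\textbf{Step 2.} Suppose that for each $y^d\in\mathcal Y$ problem \eqref{optimal} has a unique solution $\Sigma(y^d)$. Then $\Sigma:\mathcal Y\to L^2(\omega_T)$ is continuous. Indeed, if $y^d_k\to y^d$, every weak limit point of $\Sigma(y^d_k)$ is a solution for $y^d$. The optimal values converge, and so do the tracking terms by \eqref{weak}. Hence the norms of the controls converge, and the convergence is strong.

Let $u\in\mathcal B$ and $v=\Sigma(Y(u))$. Comparing $v$ with the control $0$ and using \eqref{unif}, we get
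\[
\frac\alpha2\|v\|^2\le\frac12\|h(T)-Y(u)\|_2^2-\frac12\|y_v(T)-Y(u)\|_2^2\le C(1+\alpha\eta).
\]
Thus $\|v\|^2\le C\eta\le r_1^2$ for small $\eta$. The map $\Sigma\circ Y:\mathcal B\to\mathcal B$ is continuous with relatively compact range. By Schauder's theorem it has a fixed point $u$.

\noindent\textbf{Step 3.} The control $u$ is a global solution for the target $Y(u)$, and its adjoint state is $-\alpha\eta p_u$. So, in $\omega_T$, it is the projection of $\eta y_up_u$ onto $[m,M]$. By \eqref{unif}, $|\eta y_up_u|\le C\eta<\min\{-m,M,r_0\}$ for small $\eta$. Therefore $u$ is interior to $\U$ and solves \eqref{fixed}, so $u=\bar u$. By Proposition \ref{saddle}, $\J''(u)$ takes a negative value. This contradicts the optimality of $u$.
\end{proof}

\end{document}
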